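# How Many Ranks Determine a Post-Nonlinear Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-nonlinear (PNL) models are a flexible basis for causal discovery. Rank-based methods fit them through the probability that one response exceeds another, which is free of the unknown outer transformation. We ask the converse question: if an arbitrary conditional distribution ranks $k$ observations with the same probabilities as a PNL model, must it be that model? We find the smallest such $k$ for Gaussian, Gumbel and logistic noise. Pairs do not suffice for any of them. When the inner function ranges over a bounded interval, the answer is four. When it ranges over the whole line, the answer is three for Gaussian and Gumbel noise and four for logistic noise. More generally, on the whole line, triples suffice for sub-Gaussian noise, and quadruples suffice whenever the characteristic function of the noise vanishes on no interval. The Gumbel result removes the location-family assumption from Yellott's theorem on Luce's choice rule. As an application, we obtain a consistent model check and causal ordering procedure that never estimates the outer transformation.

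## 1 INTRODUCTION

Orienting causal relations from observational data requires restrictions on the mechanisms. The PNL model requires that $h(Y)=g(X)+\varepsilon$, with $h$ increasing and $\varepsilon$ independent of $X$ (Zhang and Hyvärinen, 2009). Causal discovery then amounts to deciding for which choices of response and predictors such a representation exists.

Keropyan, Strieder and Drton (2023) approach this problem through ranks. For standard Gaussian noise, two independent observations satisfy
$$\mathbb P(Y_1<Y_2\mid X_1,X_2)=\Phi\big((g(X_2)-g(X_1))/\sqrt2\big).$$
They estimate $g$ from this identity, which does not contain $h$. To decide whether the model holds, however, they go on to estimate $h$ and test the residuals for independence. It is natural to ask whether the pairwise identity already implies the model and, if it does not, how many observations must be ranked together.

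Pairwise identities underlie many estimators for transformation models (Han, 1987; Cheng et al., 1995; Yu et al., 2021), and Abrevaya (2003) uses triples and quadruples. These works assume the model. Probabilistic index models (Thas et al., 2012) instead take the pairwise identity as their definition.

The closest converse results come from choice theory. Within location families, pairwise probabilities characterize Gaussian noise by the theorem of Cramér (1936). Yellott (1977) showed that, again within location families, triples characterize Gumbel noise and pairs do not. Bundesen (1993) relates Luce's rule to proportional hazards for general independent utilities, using choice sets of unbounded size. Cherapanamjeri et al. (2025) show that triples, but not pairs, identify the parameters of a correlated Gaussian utility vector. In our question the number of ranked observations is bounded and the competing distributions are arbitrary.

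There are two further related lines of work. Rank probabilities are iterated integrals of distribution functions, so they form the signature of a path. The full signature determines a monotone path up to reparametrization (Hambly and Lyons, 2010), and its third level suffices within suitable finite dictionaries (Pfeffer et al., 2019). Also, bivariate independence is characterized by rank patterns of length four but not three (Yanagimoto, 1970; Král' and Pikhurko, 2013). To our knowledge, the corresponding question for transformation models has not been studied.

In this article we answer it for the three noise distributions used by Keropyan et al. (2023). The answer depends on both the noise and the range of the inner function.

Section 2 states the characterizations, and Section 3 gives the counterexamples that make them sharp. Section 4 applies them to causal ordering, and Section 5 lists what remains open. All proofs are in the appendices.

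## 2 PNL RANK CHARACTERIZATIONS

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathbb R^m\times\mathbb R$. Our only standing assumption on their law is that the conditional distribution function $F(y\mid x)$ is continuous in $y$.

A candidate model consists of a measurable function $g$ and a noise distribution function $G$ with a positive continuous density $p$. We write $G_t(z)=G(z-t)$ and let $T$ be the support of $g(X)$. We say that $(X,Y)$ *follows the PNL model* $(g,G)$ if
$$F(y\mid x)=G\big(h(y)-g(x)\big)\tag{1}$$
for almost all $x$ and all $y$, where $h:\mathbb R\to[-\infty,\infty]$ is continuous and nondecreasing. In that case $\varepsilon=h(Y)-g(X)$ has law $G$ and is independent of $X$. If $Y$ has full support, then $h$ is finite and strictly increasing.

For independent $\varepsilon_i\sim G$, put
$$\pi_k(t_1,\dots,t_k)=\mathbb P(t_1+\varepsilon_1<\dots<t_k+\varepsilon_k).$$
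We say that $(X,Y)$ *matches* $(g,G)$ *at order* $k$ if, almost surely,
$$\mathbb P(Y_1<\dots<Y_k\mid X_1,\dots,X_k)=\pi_k\big(g(X_1),\dots,g(X_k)\big).\tag{2}$$
Model (1) implies (2) for every $k$, and matching at one order implies matching at all lower orders. Let $k^*(G,T)$ be the least $k$ such that (2) implies (1) for all $(X,Y)$ and $g$ for which $g(X)$ has support $T$.

**Theorem 2.1.** *The values of $k^*(G,T)$ are as follows.*

| Noise | $T=[t_0,t_1]$, $t_0<t_1$ | $T=\mathbb R$ |
|---|:-:|:-:|
| Gaussian | 4 | 3 |
| Gumbel | 4 | 3 |
| Logistic | 4 | 4 |

The upper bounds are Theorems 2.2–2.4, and the lower bounds are Theorems 3.1 and 3.2.

### 2.1 Gaussian Case

The Gaussian upper bound depends only on the tails of the noise.

**Theorem 2.2.** *Suppose $\mathbb Ee^{\lambda\varepsilon}\le Ce^{C\lambda^2}$ for some $C$ and all real $\lambda$. Then $k^*(G,\mathbb R)\le3$.*

Triples determine the first two moments of the random function $x\mapsto F(Y'\mid x)$, where $Y'$ is drawn from one fixed conditional distribution. We transform this function into a random entire function. Positivity and the argument behind the uncertainty principle of Hardy (1933) then force it to be an exponential. The proof is given in Appendix B.

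### 2.2 Gumbel Case

The Gumbel law $G(z)=\exp(-e^{-z})$ has one exponential tail, so Theorem 2.2 does not apply to it. The conclusion still holds.

**Theorem 2.3.** *For Gumbel noise, $k^*(G,\mathbb R)\le 3$.*

The proof, given in Appendix C, also uses the monotonicity of distribution functions.

**Remark 2.1.** In the language of choice theory, the proof shows the following. Let $S_a$, $a>0$, be arbitrary continuous distribution functions. Suppose that among any two or three independent draws from $S_{a_1},S_{a_2},\dots$, with repeated indices allowed, draw $i$ is the largest with probability $a_i/\sum_ja_j$. Then $S_a=S_1^a$ for all $a$. Yellott (1977) reaches this conclusion when the $S_a$ are translates of one distribution. Reversing signs shows that Cox's partial likelihood probabilities for risk sets of size at most three, over all relative risks, force proportional hazards.

### 2.3 General Case

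With quadruples, no tail condition is needed.

**Theorem 2.4.** *Suppose the characteristic function of $G$ vanishes on no interval, and that one of the following holds:*

1. *$T=\mathbb R$;*
2. *$T$ has a finite accumulation point, and $G$ extends to a bounded analytic function on a strip around $\mathbb R$.*

*Then $k^*(G,T)\le4$.*

The proof is given in Appendix D. The Gaussian, Gumbel and logistic distribution functions are bounded and analytic on $|\operatorname{Im}z|<1$. Their characteristic functions $e^{-\xi^2/2}$, $\Gamma(1-i\xi)$ and $\pi\xi/\sinh(\pi\xi)$ have no real zeros. The theorem therefore applies to all six entries of the table.

## 3 COUNTEREXAMPLES

In both results below, $X$ and $g$ are arbitrary subject to the stated support $T$. The distributions we construct satisfy (1) for no choice of inner function and noise law.

**Theorem 3.1.** *Let $T$ be a nondegenerate interval. Suppose that $T$ is bounded or that $\log p$ is uniformly continuous. Then there is a conditional distribution that matches $(g,G)$ at order three and follows no PNL model. It can be chosen with positive densities and stochastically increasing in $g(x)$.*

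The construction, given in Appendix E, is explicit. On a short interval, we apply to every $G_t$ a linear operator that preserves all integrals $\int\psi_1\psi_2\,d\psi_3$. The results are again distribution functions if all the densities are nearly constant on that interval. For Gaussian or Gumbel noise, this condition cannot hold uniformly over $t\in\mathbb R$, and a different construction is needed even for pairs.

**Theorem 3.2.** *Let $T=\mathbb R$ and let the noise be Gaussian or Gumbel. Then there is a conditional distribution with positive densities that matches $(g,G)$ at order two and follows no PNL model.*

The proof, given in Appendix F, repairs the errors caused by an initial perturbation with successively smaller loops, in the spirit of Nash (1954).

**Remark 3.1.** The Gaussian pairwise rank likelihood is thus correctly specified on a strictly larger class than the PNL model. Any criterion that averages a function of $(X_i,X_j,\mathbb 1\{Y_i<Y_j\})$ has the same population value on our counterexamples as on the model. The same is true of criteria that average over ranked triples in the setting of Theorem 3.1.

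## 4 LEARNING PNL MODELS FROM RANKS

The characterizations turn membership in the PNL model into a conditional moment restriction without $h$. We can check this restriction with a kernel criterion of the type introduced by Bierens (1982).

Let $g(x)=x^\top\beta$, with $\beta$ in a compact set $B$. For $k$ observations, define
$$r_\beta=\mathbb 1\{Y_1<\dots<Y_k\}-\pi_k(X_1^\top\beta,\dots,X_k^\top\beta).$$
Define $r'_\beta$ in the same way from $k$ further observations $(X_i',Y_i')$. Let $\hat D(\beta)$ be the average of
$$r_\beta\,r'_\beta\,\exp\Big(-\sum_{i=1}^k\|X_i-X'_i\|^2\Big)$$
over $\lfloor n/2k\rfloor$ disjoint blocks of a sample of size $n$. Put $\hat D=\min_{\beta\in B}\hat D(\beta)$.

**Theorem 4.1.** *Let $G$ be Gaussian, Gumbel or logistic, let $X$ have a density, and take $k=4$. Then $\hat D$ converges almost surely to a nonnegative constant. This constant is zero if and only if (1) holds for some $\beta\in B$. For Gaussian or Gumbel noise and $X$ of full support, the same is true with $k=3$.*

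We can use $\hat D$ in place of the residual statistic in the recursive sink search of Keropyan et al. (2023). At each step, we regress each remaining variable on the others and remove the one with the smallest $\hat D$.

**Corollary 4.1.** *Let $(X^{(1)},\dots,X^{(m)})$ have a positive density and follow an acyclic PNL causal model. Suppose the noise law $G$ and the order $k$ are as in Theorem 4.1, and the inner functions are linear with coefficients in $[-R,R]$. Take $B$ to be the corresponding cube at each step.*

*Assume the following identifiability condition: if $A$ is an ancestral set and $j\in A$ has a child in $A$, then $X^{(j)}$ follows no linear PNL model on $X^{(A\setminus\{j\})}$ with noise $G$. Then, almost surely, the search returns a valid causal ordering for all large $n$.*

Both proofs are given in Appendix G.

## 5 CONCLUSION

We determined how many observations must be ranked jointly to characterize a PNL model among all continuous conditional distributions. For Gaussian, Gumbel and logistic noise, pairs suffice to estimate a linear inner function, but verifying the model takes triples or quadruples.

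Some questions remain open. We do not know $k^*(G,\mathbb R)$ for densities proportional to $e^{-|z|^q}$ with $1<q<2$, where Theorem 2.4 gives only the upper bound four. Our counterexamples are small perturbations, and we have not determined how far from the model they can be. The results of Section 4 establish consistency only, and we make no claim about finite-sample power.

## A PRELIMINARIES

Throughout, $C$ denotes a deterministic constant and $K$ an almost surely finite random constant. Both may change from line to line. We use three classical facts (Ransford, 1995; Garnett, 2007).

* **Phragmén–Lindelöf principle (PL).** Let $u$ be subharmonic near a closed sector of opening $\pi/\rho$, with $u(z)\le C(1+|z|^{\rho'})$ for some $\rho'<\rho$. Any constant upper bound for $u$ on the sides holds throughout the sector.
* **Poisson inequality.** If $\Theta$ is the product of a bounded analytic function and an outer function on the upper half-plane, then $\log|\Theta(i\tau)|\le\frac1\pi\int\frac{\tau}{x^2+\tau^2}\log|\Theta(x)|\,dx$. Analytic functions with positive real part are outer, and so are their squares.
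* **Herglotz representation.** A nonnegative harmonic function on $\operatorname{Re}a>0$ that vanishes continuously on the imaginary axis is a multiple of $\operatorname{Re}a$.

**Lemma A.1.** *Suppose (2) holds for some $k\ge3$. Then there are continuous distribution functions $F_t$, $t\in T$, depending continuously on $t$ in the supremum norm, such that $F(\cdot\mid x)=F_{g(x)}$ for almost all $x$ and*
$$\int F_{t_1}\cdots F_{t_j}\,dF_r=\int G_{t_1}\cdots G_{t_j}\,dG_r\tag{3}$$
*for all $j\le k-1$ and all $r,t_1,\dots,t_j\in T$.*

*Proof.* Let $\mathcal C$ be the complete separable space of continuous distribution functions with the supremum norm. Let $\Sigma\subset\mathbb R\times\mathcal C$ be the support of the law of $(g(X),F(\cdot\mid X))$.

Each side of (3) is the probability that a specified draw is the largest of $j+1$. Summing (2) over orderings therefore gives (3) for almost every tuple of pairs $(t,F)$. Both sides are continuous in the tuple, by integration by parts. Hence the identity holds on all of $\Sigma^{j+1}$, including tuples with repeated entries.

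For $(s,F),(t,\tilde F)\in\Sigma$, we obtain
$$\tfrac13\|F-\tilde F\|_\infty^3\le\int(F-\tilde F)^2\,dF=\int(G_s-G_t)^2\,dG_s .$$
To see the inequality, suppose $F(y_0)-\tilde F(y_0)=\delta>0$. For $y\le y_0$ we have $F(y)-\tilde F(y)\ge\delta-(F(y_0)-F(y))$, and the squared positive part of this bound integrates to $\delta^3/3$. For the opposite sign, use $y\ge y_0$.

Thus $\Sigma$ is the graph of a uniformly continuous map on a dense subset of $T$. This map and the identity (3) extend to $T$ by continuity. ∎

**Lemma A.2.** *Fix $r\in T$ and put $h=G_r^{-1}\circ F_r$. If for each $t$ we have $F_t=G_t\circ h$ almost everywhere under $F_r$, then (1) holds.*

*Proof.* Both sides are continuous distribution functions, so they agree on the support of $F_r$. The right side is constant on each complementary interval. By monotonicity, the left side takes the same value there. ∎

## B PROOF OF THEOREM 2.2

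Write $\lambda=x+iy$. The following lemma is a variant of Hardy's argument.

**Lemma B.1.** *Let $P$ be entire. Suppose $|P(\lambda)|\le C(1+|\lambda|)^3e^{Cx^2}$ on $\mathbb C$ and $|P(x)|\le C(1+|x|)^3$ on $\mathbb R$. Then $P$ is a polynomial.*

*Proof.* In the first quadrant put $Q=P/(1+\lambda)^3$. There is $C_1>0$ such that $|Q|\le C_1e^{C_1x^2}$ in the quadrant and $|Q|\le C_1$ on the positive real axis.

For $\delta>0$ we have $|Qe^{i\delta\lambda^2}|=|Q|e^{-2\delta xy}$. This is at most $C_1$ on the positive real axis and on the ray $y=C_1x/(2\delta)$. The sector between them has opening less than $\pi/2$, so PL gives the same bound inside it. Letting $\delta\to0$ yields $|Q|\le C_1$ in the quadrant.

By reflection, $|P|\le C(1+|\lambda|)^3$ in every quadrant. Liouville's theorem completes the proof. ∎

*Proof of the theorem.* Let $Y\sim F_0$, and let $\varepsilon,\varepsilon'\sim G$ be independent. By (3), the processes
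$$A(s)=F_s(Y)-\mathbb 1\{s<0\},\qquad A^0(s)=G(\varepsilon-s)-\mathbb 1\{s<0\}$$
have the same means and covariances. In particular,
$$\mathbb EA(s)^2\le\mathbb E|A^0(s)|=\mathbb P(\varepsilon-\varepsilon'>|s|)\le Ce^{-s^2/C}.$$
Hence
$$N(\lambda)=1+\lambda\int e^{\lambda s}A(s)\,ds$$
is almost surely entire. It is also nonnegative on $\mathbb R$. Indeed, it equals $x\int e^{xs}F_s(Y)\,ds$ for $x>0$, and $|x|\int e^{xs}(1-F_s(Y))\,ds$ for $x<0$.

Applied to $A^0$, the same transform gives $e^{\lambda\varepsilon}M(\lambda)$, where $M(\lambda)=\mathbb Ee^{-\lambda\varepsilon'}$. Put $\psi=N/M$. Away from the zeros of $M$, Fubini's theorem and the equality of moments give
$$\mathbb E|\psi(x+iy)|^2=\mathbb Ee^{2x\varepsilon}\le Ce^{Cx^2},\qquad \mathbb E[\psi(x)\psi(-x)]=1.\tag{4}$$

By the first relation, almost surely
$$\iint|\psi(x+iy)|^2e^{-(C+1)x^2}(1+y^2)^{-1}\,dx\,dy<\infty .$$
A meromorphic function is not square integrable near a pole, so $\psi$ is entire. The sub-mean inequality on unit discs then gives
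$$|\psi(x+iy)|\le K(1+|y|)e^{Kx^2}.\tag{5}$$

Let $R(\lambda)=\psi(\lambda)\psi(-\lambda)$. Since $R\ge0$ on $\mathbb R$, the second relation in (4) shows that, almost surely,
$$\int_{\mathbb R} \frac{|R(x)|}{1+x^2}\,dx<\infty.\tag{6}$$
By (5) and (6), Lemma B.1 applies to $P(\lambda)=\int_0^\lambda R$. So $R$ is a polynomial, and (6) forces $R\equiv R(0)=1$.

It follows that $\psi$ has no zeros. By (5) and Hadamard's factorization theorem, $\psi(\lambda)=e^{H\lambda+H'\lambda^2}$. Here $H'=0$ because $R\equiv1$, and $H$ is real because $\psi$ is real on $\mathbb R$.

Thus $N(\lambda)=e^{H\lambda}M(\lambda)$. Uniqueness of Fourier transforms and continuity in $s$ give $F_s(Y)=G(H-s)$ for all $s$. Setting $s=0$ identifies $H=G^{-1}(F_0(Y))$, and Lemma A.2 applies. ∎

## C PROOF OF THEOREM 2.3

Put $S_a=F_{\log a}$, and let $\mathbb E_c$ denote expectation for $Y\sim S_c$. Equation (3) becomes
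$$\mathbb E_cS_a(Y)=\frac c{a+c},\qquad\mathbb E_c[S_a(Y)S_b(Y)]=\frac c{a+b+c}.\tag{7}$$
We need three lemmas.

**Lemma C.1.** *Let $Y\sim S_c$. Almost surely, $a\mapsto S_a(Y)$ has an analytic extension $\sigma$ to $\operatorname{Re}a>-c/2$. It satisfies*
$$\sigma(0)=1,\qquad\mathbb E_c|\sigma(a)|^2=\frac c{c+2\operatorname{Re}a}.$$
*Moreover, $|\sigma(a)|\le K(1+|a|)^2$ on each half-plane $\operatorname{Re}a\ge-b$ with $b<c/2$.*

*Proof.* The functions $e^{-ax}$, $a\ge0$, span a dense subspace of the complex space $L^2((0,\infty),ce^{-cx}dx)$. By (7), the assignments $1\mapsto1$ and $e^{-ax}\mapsto S_a(Y)$ extend to a linear isometry $V$.

The map $a\mapsto V(e^{-ax})$ is an $L^2$-valued analytic function on $\operatorname{Re}a>-c/2$, with the stated norms. On any closed disc of radius $\rho$ in this half-plane, its Taylor coefficients $b_n$ satisfy $\sum\|b_n\|_2\rho^n<\infty$. The Taylor series therefore converges uniformly on the disc, almost surely. Patching countably many discs defines $\sigma$. It agrees with $S_a(Y)$ for rational $a>0$, and by continuity for all $a>0$.

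For $b<b'<c/2$, the integral of $|\sigma(a)|^2(1+|a|)^{-4}$ over $\operatorname{Re}a>-b'$ has finite expectation. The sub-mean inequality gives the growth bound. ∎

For measurable $q:(0,\infty)\to[0,\infty]$, define
$$Lq(d)=\int_0^\infty\frac{d^2\,q(a)}{2\,(a(a+d))^{3/2}}\,da=\mathbb E\,\frac{q(d\cdot\xi)}{\xi},$$
where $\xi$ has probability density $\frac12\xi^{-1/2}(1+\xi)^{-3/2}$ on $(0,\infty)$. Note that $L$ fixes the function $q(a)=a$.

**Lemma C.2.** *Put $\kappa_y(a)=-\log S_a(y)$. For all $y$ and $0<d<c$,*
$$L\kappa_y(d)\le\kappa_y(c)+\log\frac c{c-d}.$$

*Proof.* Let $Y\sim S_c$. On the upper half-plane define
$$w(\zeta)=(1-\zeta^{-2})^{-1/2},\qquad\Theta(\zeta)=\sigma\big(\tfrac d2(w(\zeta)-1)\big),$$
using the principal branch, so that $\operatorname{Re}w>0$. The boundary values $w(x)$ are purely imaginary for $|x|<1$. They equal $|x|/\sqrt{x^2-1}>1$ for $|x|>1$, where consequently $0\le\Theta(x)\le1$.

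By Lemma C.1, $\Theta/(1+w)^2$ is bounded. The Poisson inequality therefore gives
$$\pi\tau\log|\Theta(i\tau)|\le\int\frac{\tau^2}{x^2+\tau^2}\log|\Theta(x)|\,dx .$$
As $\tau\to\infty$, we have $\Theta(i\tau)=1+O(\tau^{-2})$, so the left side tends to zero. The positive part of $\log|\Theta(x)|$ is integrable. Monotone convergence thus yields $\int\log|\Theta(x)|\,dx\ge0$.

Substituting $a=\frac d2(w(x)-1)$ and applying Jensen's inequality, we get
$$L\kappa_Y(d)=-2\int_1^\infty\log\Theta(x)\,dx\le\int_{-1}^1\log|\Theta(x)|\,dx\le\log\Big(\frac12\int_{-1}^1|\Theta(x)|^2dx\Big).$$
For $|x|<1$, the argument of $\sigma$ has real part $-d/2$. Hence $\mathbb E_ce^{L\kappa_Y(d)}\le c/(c-d)$.

Finally, $L\kappa_y(d)$ is nonincreasing in $y$. Restricting the expectation to $\{Y\le y\}$ gives $S_c(y)e^{L\kappa_y(d)}\le c/(c-d)$ whenever $S_c(y)>0$. If $S_c(y)=0$, the claim is trivial. ∎

**Lemma C.3.** *Let $q:(0,\infty)\to(0,\infty]$ be lower semicontinuous. If $Lq(c-1)\le q(c)+C+\log c$ for all $c>1$, then $\liminf_{c\to\infty}q(c)/c>0$.*

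*Proof.* The kernel of $L$ shows that, for $c>1$,
$$Lq(c)\ge c^{1/2}Lq(1)>0,\qquad Lq(c-1)\ge(1-1/c)^2Lq(c).$$
Consequently $Z(c)=q(c)/c$ satisfies
$$Z(c)\ge(1-c^{-1/3})\,\mathbb EZ(c\xi)$$
for all large $c$.

Direct integration gives $\mathbb E\xi^{1/2}=1$. By Jensen's inequality, $\mathbb E\xi^{1/4}<1<\mathbb E\xi^{-1/4}$, and the last moment is finite. The function $Z_0(c)=(1+c^{-1/4})\mathbb 1\{c\ge1\}$ satisfies
$$\mathbb EZ_0(c\xi)=1+c^{-1/4}\,\mathbb E\xi^{-1/4}-O(c^{-1/2}).$$
Hence $Z_0(c)\le(1-c^{-1/3})\,\mathbb EZ_0(c\xi)$ for all large $c$.

Choose $c_0>1$ beyond which both inequalities hold. By lower semicontinuity, $Z\ge\delta Z_0$ on $(0,c_0]$ for some $\delta>0$. The function $W=(\delta Z_0-Z)_+$ is then bounded, vanishes on $(0,c_0]$, and satisfies $W(c)\le\mathbb EW(c\xi)$.

It follows that the finite number $s=\sup_cc^{-1/4}W(c)$ satisfies $s\le s\,\mathbb E\xi^{1/4}$. Thus $s=0$, and $Z\ge\delta$ on $[1,\infty)$. ∎

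*Proof of the theorem.* Let $Y\sim S_1$ and put $v(a)=\mathbb E_1\log|\sigma(a)|$ for $\operatorname{Re}a>-1/2$. The supremum of $|\sigma|^2$ over a compact set is integrable, by the sub-mean inequality. Fatou's lemma and Fubini's theorem therefore show that $v$ is subharmonic. We have $v(0)=0$, and Jensen's inequality gives $v\le0$ on $\operatorname{Re}a\ge0$.

Let $\gamma=\liminf_{a\to+\infty}(-v(a)/a)$. For $0\le\gamma'<\gamma$, the function $v+\gamma'\operatorname{Re}a$ is bounded above on the positive real axis and is nonpositive on the imaginary axis. It grows at most linearly. By PL in the two quadrants, it is bounded above on the right half-plane. By PL in that half-plane, it is nonpositive there.

Since $v\not\equiv-\infty$, it cannot equal $-\infty$ on an open set. We conclude that $\gamma<\infty$ and
$$v(a)+\gamma\operatorname{Re}a\le0\qquad(\operatorname{Re}a\ge0).\tag{8}$$

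On $(0,\infty)$, the function $q(a)=-v(a)-\gamma a$ is thus nonnegative and lower semicontinuous, with $\liminf_{a\to\infty} q(a)/a=0$. Integrating Lemma C.2 against $dS_1(y)$, with $d=c-1$, gives
$$Lq(c-1)\le q(c)+\gamma+\log c .$$
By Lemma C.3, $q$ must vanish somewhere. The maximum principle turns (8) into an equality on $\operatorname{Re}a>0$.

This equality has two consequences.

1. Upper semicontinuity gives $v(i\tau)\ge0$, while $\mathbb E_1|\sigma(i\tau)|^2=1$. Jensen's inequality is therefore an equality. Using rational $\tau$ and continuity, we get $|\sigma|=1$ on the whole imaginary axis, almost surely. By PL, $|\sigma|\le1$ on the right half-plane.
2. The function $v$ is harmonic on the right half-plane. For each disc there with rational center and radius, the sub-mean inequality for $\log|\sigma|$ is therefore almost surely an equality. By Jensen's formula, $\sigma$ has no zeros in the right half-plane.

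The Herglotz representation now gives $-\log|\sigma(a)|=H\operatorname{Re}a$ for some random $H$. Hence $S_a(Y)=S_1(Y)^a$ almost surely. This is the hypothesis of Lemma A.2 with $r=0$. ∎

## D PROOF OF THEOREM 2.4

Fix $r\in T$ and put $\Psi_t=G_t\circ G_r^{-1}$ on $(0,1)$, so that $\Psi_r(u)=u$.

**Lemma D.1.** *The functions $1$ and $\Psi_t$, $t\in T$, span a dense subspace of $L^2(0,1)$.*

*Proof.* Let $\psi$ be orthogonal to all of them, and define the finite signed measure $\nu=(\psi\circ G_r)\,dG_r$. The function $t\mapsto\int G(z-t)\,\nu(dz)$ vanishes on $T$. In the second case of the theorem it is analytic on a strip, so in both cases it vanishes on $\mathbb R$.

Thus the convolution of $\nu$ with the law of $-\varepsilon$ is zero. The Fourier transform of $\nu$ vanishes on a dense set, and hence everywhere. So $\psi=0$. ∎

*Proof of the theorem.* By Lemma D.1 and (3) with $j\le2$, the assignments $1\mapsto1$ and $\Psi_t\mapsto F_t$ extend to an isometry $V:L^2(0,1)\to L^2(F_r)$. By (3) with $j\le3$ and $t_1=r$, and by density,
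$$\langle F_r\,V\psi,V\chi\rangle=\langle u\psi,\chi\rangle\qquad\text{for all }\psi,\chi\in L^2(0,1).$$

We claim that $Vu^n=F_r^n$ for all $n\ge0$. This holds for $n=0$. If it holds for $n$, then taking $\psi=u^n$ and $\chi=u^{n+1}$ gives
$$\langle F_r^{n+1},Vu^{n+1}\rangle=\|u^{n+1}\|^2 .$$
Both vectors on the left have norm $\|u^{n+1}\|$, so they are equal.

Polynomials are dense, so $V\psi=\psi\circ F_r$ for every $\psi$. In particular, $F_t=\Psi_t\circ F_r$ in $L^2(F_r)$, and Lemma A.2 applies. ∎

## E PROOF OF THEOREM 3.1

The first lemma constructs the operator. The second reduces the exclusion of all PNL models to the exclusion of one.

**Lemma E.1.** *There is a linear operator $\mathcal M$ on the Lipschitz functions on $[0,1]$ with the following properties.*

1. *It preserves the values at $0$ and $1$, and its fixed points are exactly the affine functions.*
2. *It satisfies $\|\mathcal M\psi\|_\infty\le C\|\psi\|_\infty$ and $\|(\mathcal M\psi)'\|_\infty\le C\|\psi'\|_\infty$.*
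3. *For all $\psi_1,\psi_2,\psi_3$, we have $\int\mathcal M\psi_1\,\mathcal M\psi_2\,d(\mathcal M\psi_3)=\int\psi_1\psi_2\,d\psi_3$.*

*Proof.* For $|x|\le1$, put $b(x)=\sqrt{(3-x^2)/2}$ and
$$(w_1,\dots,w_6)=(b,\,-x,\,-b,\,-b,\,x,\,b),\qquad c_j=2j-1 .$$
These functions satisfy
$$\sum w_j=\sum w_j^3=0,\quad\sum w_j^2=6,\quad\sum c_jw_j=6x,\quad\sum c_jw_j^2=36.\tag{9}$$

Define $w$ on $[0,13]$ by $w(c_j+x)=w_j(x)$ on the six cells $[c_j-1,c_j+1]$, and by $w=1$ on $[12,13]$. Since $b(\pm1)=1$, the function $w$ is Lipschitz, with $w(0)=w(13)=1$. Let $\theta(y)=\operatorname{dist}(y,2\mathbb Z)$, so that $\theta(c_j+x)=1-|x|$, and $\theta(12+z)=z$ for $z\in[0,1]$.

Let $\Pi$ be the $L^2(0,1)$ projection onto the affine functions. Set
$$W\ell(u)=w(13u)\,\ell(\theta(13u)),\qquad\mathcal M\psi=\Pi\psi+W(\psi-\Pi\psi).$$
The operator $W$ preserves endpoint values, and so does $\mathcal M$. Property 2 follows because $w$ and $\theta$ are Lipschitz and $\psi-\Pi\psi$ is unchanged when a constant is added to $\psi$.

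Affine functions are clearly fixed. Conversely, if $\mathcal M\psi=\psi$, then $\ell=\psi-\Pi\psi$ satisfies $\ell((12+z)/13)=\ell(z)$. Iterating gives $\ell\equiv\ell(1)$, so $\psi$ is affine.

For property 3, trilinearity lets us assume that each argument is either affine or orthogonal to the affine functions. Denote arguments of the second kind by $\ell_i$, and put $L_i(x)=\ell_i(1-|x|)$. Each $L_i$ is even. The case of three affine arguments is trivial.

*One orthogonal argument.* By (9) and parity,
$$\int_0^{13}w\,(\ell_1\circ\theta)\,dy=\int_0^1\ell_1\,dz=0,$$
$$\int_0^{13}y\,w\,(\ell_1\circ\theta)\,dy=\int_{-1}^16xL_1\,dx+\int_0^1(12+z)\ell_1\,dz=0 .$$
Thus $W\ell_1$ is also orthogonal to the affine functions, and it has the same endpoint values as $\ell_1$. This proves the identity, after integration by parts if $\ell_1$ is the third argument.

*Two orthogonal arguments.* The sums $\sum w_j^2$ and $\sum c_jw_j^2$ are constant, so all terms containing derivatives of the $w_j$ cancel. We obtain
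$$\int W\ell_1\,d(W\ell_2)=6\int_{-1}^1L_1\,dL_2+\int_0^1\ell_1\,d\ell_2=\int_0^1\ell_1\,d\ell_2$$
and
$$\begin{aligned}13\int u\,W\ell_1\,d(W\ell_2)&=\int_{-1}^1(36+6x)L_1\,dL_2+\int_0^1(12+z)\ell_1\,d\ell_2\\&=\int_0^1\big(12(z-1)+12+z\big)\ell_1\,d\ell_2=13\int_0^1z\,\ell_1\,d\ell_2 .\end{aligned}$$
The case of an affine third argument follows by integration by parts.

*Three orthogonal arguments.* The six cells contribute
$$\int_{-1}^1L_1L_2\Big[\Big(\sum w_j^3\Big)dL_3+\tfrac13L_3\,d\Big(\sum w_j^3\Big)\Big]=0,$$
and the interval $[12,13]$ contributes $\int\ell_1\ell_2\,d\ell_3$. ∎

**Lemma E.2.** *Let $T$ be an interval and $I$ a compact interval shorter than $T$. Let $F_t$, $t\in T$, be distribution functions, jointly continuous in $(t,y)$, with $F_t=G_t$ outside $I$. If $F(\cdot\mid x)=F_{g(x)}$ follows some PNL model, then there is a function $h$ with $F_t=G_t\circ h$ for all $t\in T$.*

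*Proof.* Let that model have noise law $\tilde G$ and transformation $\tilde h$. The quantity $\tilde h(y)-\tilde G^{-1}(F_t(y))$ is free of $y$ for a dense set of $t\in T$, and hence for all $t\in T$. Call it $\tau(t)$.

With $\phi=\tilde G^{-1}\circ G$, we obtain Pexider's equation
$$\phi(y-t)=\tilde h(y)-\tau(t)\qquad(y\notin I,\ t\in T).$$
Continuous solutions on a product of intervals are affine with a common slope. Apply this to each of the two half-lines outside $I$. The two resulting ranges of $y-t$ overlap and cover $\mathbb R$, because $I$ is shorter than $T$.

So $\phi$ is affine on $\mathbb R$, with the same positive slope as $\tau$. It follows that $G^{-1}(F_t(y))+t$ does not depend on $t$. ∎

*Proof of the theorem.* Fix distinct $r,s\in T$. The continuous function $p(z-s)/p(z-r)$ is not constant, so there is a point near which it is not locally constant. Let $I$ be a short compact interval around that point.

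Let $u:I\to[0,1]$ be the increasing bijection that is affine in $G_r$, and put $\psi_t=G_t\circ u^{-1}$. Define
$$F_t=(\mathcal M\psi_t)\circ u\ \text{ on }I,\qquad F_t=G_t\ \text{ outside }I .$$

Under either hypothesis, $p(z-t)/p(z'-t)\to1$ as $I$ shrinks, uniformly over $z,z'\in I$ and $t\in T$. Given $\delta>0$, we can thus arrange that every $\psi_t'$ is within a factor $1\pm\delta$ of a positive constant. By properties 1 and 2, $(\mathcal M\psi_t)'$ is within a factor $1\pm C\delta$ of the same constant. For small $\delta$, each $F_t$ is therefore a distribution function with a positive density.

For $t<t'$, the function $G_t(z)-G_{t'}(z)=\int_t^{t'}p(z-v)\,dv$ is likewise within a factor $1\pm\delta$ of a positive constant on $I$. Hence $F_t>F_{t'}$.

Property 3 gives (3) for $j\le2$, where we take $\psi_1=1$ for $j=1$. The probability that independent draws from $F_{t_1},F_{t_2},F_{t_3}$ are increasing is $\int F_{t_1}(1-F_{t_3})\,dF_{t_2}$. So $F_{g(x)}$ matches $(g,G)$ at order three.

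Suppose it followed a PNL model. Lemma E.2 would give $F_t=G_t\circ h$. Since $\psi_r$ is affine, $F_r=G_r$, so $h$ is the identity. Then $\mathcal M\psi_s=\psi_s$, so $\psi_s$ is affine. This contradicts the choice of $I$. ∎

## F PROOF OF THEOREM 3.2

Let $\mu\ge1$ be Lipschitz on $[-1,1]$. For a family $U=(U_t)_{t\in\mathbb R}$ of Lipschitz functions on $[-1,1]$ that vanish at $\pm1$, define
$$\Delta U(s,t)=\int U_se^{tx}\mu\,dx-\int U_te^{sx}\mu\,dx+\int U_s\,dU_t .$$

**Lemma F.1.** *There is a jointly continuous family $U$ of this kind with $\Delta U\equiv0$ and $|U_t'(x)|\le\frac12e^{tx}$, such that $U_{1/2}(x^*)\ne0=U_2(x^*)$ at some point $x^*$.*

*Proof.* Write $(a\wedge b)(s,t)=a(s)b(t)-b(s)a(t)$. The functions $\chi_n(t)=(1-|t-n|)_+$, $n\in\mathbb Z$, form a partition of unity.

For $q\in\mathbb Z$, put $x_q=q/(|q|+1)$ and $I_q=[x_q,x_{q+1}]$. These intervals have disjoint interiors and satisfy
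$$|I_q|\ge\frac1{(|q|+2)^2},\qquad qx\ge|q|-1\quad\text{and}\quad|x|\le1-\frac1{|q|+2}\quad\text{for }x\in I_q.\tag{10}$$

A *term* is a tuple $\tau=(i,j,\eta,a,b)$. Here $i,j\in\mathbb Z$ and $\eta>0$, while $a$ and $b$ are continuous functions bounded in absolute value by one and supported in $[i-1,i+1]$ and $[j-1,j+1]$. With $N=2+|i|+|j|$, its *value* and *weight* are
$$\operatorname{val}(\tau)=\eta^2e^{|i+j|}\,a\wedge b,\qquad\operatorname{wt}(\tau)=\eta N^3 .$$

*Step 1: realizing one term.* Fix smooth functions $\alpha_1,\alpha_2$, compactly supported in $(0,1)$, with $\int\alpha_1=\int\alpha_2=0$ and $\int\alpha_1\,d\alpha_2=1$. For example, take $\alpha_1=\alpha_2'$ and normalize.

Let $L$ be a large constant. Suppose that $L\eta N\le1$ and that we are given an interval $J=[z,z+L\eta]\subset I_{i+j}$. Put $v=(x-z)/(L\eta)$ and $\kappa=e^{(|i+j|-(i+j)z)/2}$, so that $1\le\kappa\le e$. Define
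$$U^\tau_t(x)=\eta\kappa\big[e^{iz}a(t)\alpha_1(v)+e^{jz}b(t)\alpha_2(v)\big].$$
If $a(t)\ne0$ and $x\in J$, then $iz\le tx+2$, and similarly for $b$. We can therefore fix an absolute constant $L$ such that $|(U_t^\tau)'|\le\frac12e^{tx}$.

Direct calculation gives
$$\Delta U^\tau=\operatorname{val}(\tau)+\eta\kappa\big[e^{iz}\,a\wedge\beta_1+e^{jz}\,b\wedge\beta_2\big],\qquad\beta_l(t)=\int_J\alpha_l(v)e^{tx}\mu(x)\,dx .$$

*Step 2: decomposing the error.* Since $\alpha_l$ has mean zero, we have $|\beta_l(t)|\le C\eta^2(1+|t|)\max_Je^{tx}$. By (10), $|x|\le1-1/N$ on $J$. Hence
$$\eta\kappa e^{iz}|\beta_1\chi_n|\le\eta_{i,n}^2e^{|i+n|},\qquad\text{where }\ \eta_{i,n}^2:=C\eta^3(1+|n|)e^{-|i+n|/N}.$$
So $-\eta\kappa e^{iz}\,a\wedge(\beta_1\chi_n)$ is the value of a term whose first three entries are $(i,n,\eta_{i,n})$. The same holds with $(j,b,\beta_2)$ in place of $(i,a,\beta_1)$.

Call all these terms, for $n\in\mathbb Z$, the *children* of $\tau$. Then
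$$\Delta U^\tau=\operatorname{val}(\tau)-\sum_{\tau'\text{ child of }\tau}\operatorname{val}(\tau').\tag{11}$$
Since $2+|i|+|n|\le2N+|i+n|$, the total weight of the children is at most
$$C\eta^{3/2}\sum_{q\in\mathbb Z}(2N+|q|)^{7/2}e^{-|q|/(2N)}\le C_0\,\eta^{3/2}N^{9/2}=C_0\operatorname{wt}(\tau)^{3/2},$$
where $C_0$ does not depend on $\tau$.

*Step 3: iteration.* Choose $\delta>0$ with $C_0\sqrt\delta\le\frac12$ and $2L\delta\le1$. Start from the root $(0,0,\delta/8,\chi_0,0)$, which has weight $\delta$ and value zero. Realize the root, then its children, and so on.

Generation $n$ has total weight at most $2^{-n}\delta$. In particular, $L\eta N\le1$ for every term. The terms with $i+j=q$ require total length at most $2L\delta(|q|+2)^{-3}<|I_q|$. We can therefore place their intervals end to end inside $I_q$, one generation after another.

Put $U=\sum_\tau U^\tau$. The summands live on intervals with disjoint interiors. The derivative bound is thus preserved, and the derivatives are absolutely summable in $L^1$, locally uniformly in $t$. It follows that $U$ is jointly continuous, that each $U_t$ is Lipschitz and vanishes at $\pm1$, and that $\Delta U=\sum_\tau\Delta U^\tau$.

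At each point $(s,t)$,
$$\sum_\tau|\operatorname{val}(\tau)(s,t)|\le2e^{|s+t|+2}\sum_\tau\eta_\tau^2<\infty .$$
Hence the sum of (11) over all terms telescopes to the value of the root, which is zero. On the root's interval, $U_t$ is a fixed nonzero multiple of $\chi_0(t)\alpha_1(v)$. This provides $x^*$. ∎

*Proof of the theorem.* For Gaussian noise, put $x=y$ and $\vartheta=t$. For Gumbel noise, put $x=2-e^{-y}$ and $\vartheta=e^t$. In both cases, the density of $G_t$ in the coordinate $x\in[-1,1]$ has the form $c(\vartheta)e^{\vartheta x}\mu(x)$, where $c>0$ is continuous and $\mu\ge1$ is Lipschitz.

Define $F_t=G_t+c(\vartheta)U_\vartheta$ on this interval and $F_t=G_t$ elsewhere. The derivative bound shows that $F_t$ has a positive density. For indices $t,t'$ with parameters $\vartheta,\vartheta'$, integration by parts gives
$$\int F_t\,dF_{t'}-\int G_t\,dG_{t'}=c(\vartheta)c(\vartheta')\,\Delta U(\vartheta,\vartheta')=0 .$$
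Thus $F_{g(x)}$ matches $(g,G)$ at order two.

If it followed a PNL model, Lemma E.2 would give $F_t=G_t\circ h$. Let $y^*$ correspond to $x^*$. Taking $\vartheta=2$ gives $h(y^*)=y^*$, whereas taking $\vartheta=\frac12$ gives $h(y^*)\ne y^*$. ∎

## G PROOFS OF THEOREM 4.1 AND COROLLARY 4.1

*Proof of the theorem.* The block statistics are independent, identically distributed, bounded and continuous in $\beta$. By the uniform strong law on the compact set $B$, almost surely $\hat D\to\min_BD$, where $D(\beta)=\mathbb E\hat D(\beta)$ is continuous.

Let $\nu_\beta$ be the signed measure with density $\mathbb E[r_\beta\mid X_1,\dots,X_k]$ relative to the law of $(X_1,\dots,X_k)$. Then
$$D(\beta)=\iint e^{-\|z-z'\|^2}\,d\nu_\beta(z)\,d\nu_\beta(z').$$
This is the integral of the squared modulus of the Fourier transform of $\nu_\beta$ against a Gaussian density. So $D(\beta)\ge0$, with equality exactly when (2) holds for $g(x)=x^\top\beta$.

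It remains to check that (2) implies (1). If $\beta=0$, Lemma A.1 shows that $Y$ is independent of $X$, and (1) holds. If $\beta\ne0$, then $X^\top\beta$ has a density, so its support has a finite accumulation point and Theorem 2.4 applies. If in addition $X$ has full support, then $T=\mathbb R$, and Theorems 2.2 and 2.3 cover $k=3$. ∎

*Proof of the corollary.* Let $A$ be an ancestral set with at least two nodes, and let $j\in A$. The positive joint density ensures that Theorem 4.1 applies to the regression of $X^{(j)}$ on $X^{(A\setminus\{j\})}$.

If $j$ is a sink in $A$, its noise is independent of these predictors, so its statistic tends to zero. Otherwise its statistic has a positive limit, by the identifiability condition. There are finitely many pairs $(A,j)$. Hence, almost surely and for all large $n$, the search selects a sink from every ancestral set. Removing a sink leaves an ancestral set, and induction completes the proof. ∎
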